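\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper, total={16cm, 22cm}]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\bigO}{\mathcal{O}}
\DeclareMathOperator{\LS}{LS}
\newcommand{\cLS}{\overline{\LS}}
\DeclareMathOperator{\Rig}{Rig}
\DeclareMathOperator{\OPT}{OPT}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}

\title{Border rigidity and well-posed Robust~PCA\\ without incoherence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Robust Principal Component Analysis (PCA) asks for the best approximation of a matrix by the sum of a rank $r$ matrix and a matrix with $s$ nonzero entries. These sums do not form a closed set, so the problem can have no solution and the two constituents can diverge (Tanner, Thompson and Vary, 2019). The usual remedy is to assume incoherence. We show that no assumption on the data is needed if the rank and sparsity are allowed to grow. For fixed $\epsilon>0$ and any real $m\times n$ matrix, a randomised algorithm finds an approximation of rank $\bigO(r\log n)$ plus sparsity $\bigO(rs)$ whose constituents are bounded by a constant times the norm of the data. Its Frobenius error is at most $1+\epsilon$ times the infimum of the original problem, down to any prescribed tolerance, and it takes $\bigO(mnr)$ arithmetic operations up to logarithmic factors. We also prove that every limit of rank $r$ plus sparsity $s$ matrices is exactly the sum of a matrix of rank at most $r(2+\log_2 s)$ and a matrix of sparsity at most $4rs$, with bounded constituents. For fixed $r$ the logarithmic growth of the rank is necessary. With bounded constituents and polylogarithmic growth of the rank, the factor $r$ in the sparsity cannot be replaced by $r^{1-\delta}$. Finally, for all fixed ranks we determine the largest possible gap between matrix rigidity and border rigidity up to a constant factor.
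\end{abstract}

\section{Introduction}

Principal Component Analysis (PCA) can be applied to any data matrix: a best low-rank approximation always exists, its norm is at most that of the data, and it can be computed efficiently. All three properties are lost when a few entries may be set aside as outliers. This extension, known as Robust PCA \cite{CLMW,CSPW}, is NP-hard in general. Tanner, Thompson and Vary \cite{TTV} showed that it need not even have a solution, and that standard non-convex algorithms can respond by producing low-rank and sparse parts of unbounded norm. The same difficulty is familiar from low-rank tensor approximation \cite{dSL}.

In this paper we recover existence, boundedness and efficient $(1+\epsilon)$-approximation for every input matrix. The price is a logarithmic factor in the rank and a factor proportional to the rank in the sparsity; see Theorems \ref{thm:alg_intro} and \ref{thm:closure_intro}. Theorem \ref{thm:limits_intro} shows in what sense each factor is unavoidable.

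\subsection{Prior work}

Write $\|S\|_0$ for the number of nonzero entries of $S$, and let
\[
\LS_{m,n}(r,s)=\{L+S\in\R^{m\times n}:\ \rank(L)\le r,\ \|S\|_0\le s\}.
\]
Its closure is denoted by $\cLS_{m,n}(r,s)$. A single subscript indicates square matrices, and subscripts are dropped when the size plays no role. The value of the Robust PCA problem for $M\in\R^{m\times n}$ is
\begin{equation}\label{eq:rpca}
\OPT=\inf\{\|M-X\|_F:\ X\in\LS_{m,n}(r,s)\}.
\end{equation}
It is proved in \cite{TTV}, extending an example of Kumar, Lokam, Patankar and Sarma \cite{KLPS}, that $\LS_n(r,s)$ is not closed when $r,s\ge1$ and $n\ge(r+1)(s+2)$. The infimum in \eqref{eq:rpca} is then not always attained.

Most positive results assume that the low-rank part is incoherent, meaning that its singular vectors are spread over the coordinates. Under this assumption there are convex \cite{CLMW,CSPW,HKZ} and non-convex \cite{NNSAJ} recovery guarantees. For outliers in arbitrary positions, those of \cite{HKZ,NNSAJ} tolerate a fraction of order $1/r$ of each row and column when the coherence is constant. Tanner and Vary \cite{TV} showed that a sufficiently strong incoherence constraint also makes the feasible set closed. Such a constraint shrinks the set, so the constrained problem may fit the data much worse than \eqref{eq:rpca}.

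A second line of work makes no assumption on the data and allows a larger rank. Chierichetti et al.\ \cite{CGKLPW} introduced, for entrywise $\ell_p$ losses, the scheme of sampling $\bigO(r)$ columns, fitting a constant fraction of the others, and repeating. Bringmann, Kolev and Woodruff \cite{BKW} treated the noiseless case $M\in\LS(r,s)$ in this way. They find in polynomial time a decomposition of rank $\bigO(r\log(n/r))$ and sparsity $\bigO(r^2\log(n/r)\,s)$. The scheme has been extended to general entrywise losses, with approximation factors that grow with $r$ and depend on a regression subroutine \cite{SWZ,WY}. There are also guarantees when the outliers are whole columns \cite{BK}, and additive error guarantees when their positions are known and suitably structured \cite{MMW}. We know of no earlier polynomial time algorithm for \eqref{eq:rpca} that achieves relative error $1+\epsilon$ on arbitrary input while increasing the rank and sparsity only by factors polynomial in $r$ and $\log (mn)$.

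\subsection{Main contribution}

Our first result is such an algorithm. It needs no incoherence, no bound on the size of the outliers, and no condition on their positions or on the noise.

\begin{theorem}[Robust PCA on arbitrary input]\label{thm:alg_intro}
There is a randomised algorithm which, given $M\in\R^{m\times n}$, integers $r,s\ge1$ and $\epsilon,\gamma\in(0,1]$, returns with probability at least $0.99$ matrices $L$ and $S$ such that
\begin{gather*}
\|M-L-S\|_F\le(1+\epsilon)\max\{\OPT,\ \gamma\|M\|_F\},\\
\rank(L)=\bigO(\epsilon^{-3}r\log 2n),\qquad \|S\|_0=\bigO(\epsilon^{-8}rs),\qquad
\|L\|_F,\ \|S\|_F\le 21\,\epsilon^{-1/2}\|M\|_F .
\end{gather*}
It uses $\bigO\big(mnr\,\epsilon^{-5}\log^2(2mn)\log(2/\gamma)\big)$ exact arithmetic operations, comparisons and biased coin tosses.
\end{theorem}

The proof is in Section \ref{sec:algorithm}. The tolerance $\gamma$ does not enter the bounds on the rank, sparsity or norms. In particular the constituents stay bounded as $\gamma\to0$, even when every minimising sequence of \eqref{eq:rpca} diverges. The sparsity bound is informative while the fraction of outliers is below a constant multiple of $1/r$, the same order as in \cite{HKZ,NNSAJ}.

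Our second result describes the closure exactly, with bounds that do not depend on the matrix size. For $\kappa\ge1$ define
\begin{equation}\label{eq:stable}
\LS^\kappa(r,s)=\{L+S:\ \rank(L)\le r,\ \|S\|_0\le s,\ \|L\|_F\le\kappa\|L+S\|_F\}.
\end{equation}

\begin{theorem}[A closed model containing $\LS(r,s)$]\label{thm:closure_intro}
For all integers $r,s\ge1$ and all matrix sizes,
\begin{equation}\label{eq:inclusion}
\cLS(r,s)\subseteq\LS^{2}\big(r(2+\log_2 s),\ 4rs\big).
\end{equation}
Every $M$ has a nearest point $L+S$ in the set on the right. It satisfies $\|M-L-S\|_F\le\OPT$, and its constituents can be chosen with $\|L\|_F\le2\|M\|_F$.
\end{theorem}
\begin{proof}
Apply Theorem \ref{thm:closure} with $\eta=3/4$ and $k=2+\lfloor\log_2s\rfloor$, so that $s^{1/(k-1)}\le2$. This gives \eqref{eq:inclusion}. The set on the right is closed by Lemma \ref{lem:closed}, so a nearest point $X$ exists. The set is invariant under scaling, hence $\langle M-X,X\rangle=0$ and $\|X\|_F\le\|M\|_F$.
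\end{proof}

\begin{theorem}[Both parameters must grow]\label{thm:limits_intro}\leavevmode
\begin{enumerate}
\item[(i)] For every integer $r\ge1$ and every $\Lambda\ge1$ there are arbitrarily large $n$ and $s$ for which $\cLS_n(r,s)\subseteq\LS_n(R,\Lambda s)$ implies
\[
R\ge \frac{r\log(\max\{n,s\}/r)}{4\log\lceil4\Lambda\rceil}.
\]
\item[(ii)] For every $\delta\in(0,1)$ there is $\delta'\in(0,1/2)$ with the following property. Let $n$ be a sufficiently large power of two, $r=\lfloor n^{1-\delta'}\rfloor$ and $s=\lfloor n^{1+\delta}\rfloor$. Then $\LS_n(r,s)\subseteq\LS_n^\kappa(R,s')$ implies
\[
R\ge\frac{r\,n^{\delta'}}{4\kappa^2}\qquad\text{or}\qquad s'\ge\frac{r^{1-\delta}s}{4(\kappa+1)^2}.
\]
\end{enumerate}
\end{theorem}

The two parts are proved in Sections \ref{sec:staircase} and \ref{sec:hadamard}. They also restrict any improvement of Theorem \ref{thm:alg_intro}, because applying that theorem to $M\in\cLS(r,s)$ and letting $\gamma\to0$ gives an inclusion of the same type as \eqref{eq:inclusion}.

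\subsubsection{Simple example of a limit with several scales}

Let $\ones_{a,b}$ be the $a\times b$ matrix of ones. For an integer $\beta\ge2$ consider
\[
M=\begin{pmatrix}\ones_{1,\beta^2}&0&0\\0&\ones_{\beta,\beta}&0\\0&0&\ones_{\beta^2,1}\end{pmatrix},
\qquad
L_t=\begin{pmatrix}\ones_{1,\beta^2}&t^{-1}\ones_{1,\beta}&t^{-2}\\ t\ones_{\beta,\beta^2}&\ones_{\beta,\beta}&t^{-1}\ones_{\beta,1}\\ t^2\ones_{\beta^2,\beta^2}&t\ones_{\beta^2,\beta}&\ones_{\beta^2,1}\end{pmatrix}.
\]
The matrix $L_t$ has rank one, and only $2\beta+1$ of its entries diverge as $t\to0$. Cancelling them shows that $M\in\cLS(1,2\beta+1)$. By Lemma \ref{lem:staircase}, however, an exact decomposition of $M$ with rank two needs $\beta^2$ outliers. With rank three it needs none.

The columns in the three groups contain $0$, $1$ and $\beta+1$ diverging entries, and each of these scales uses up one unit of rank. Section \ref{sec:main} shows that the general case behaves in the same way: rank $r$ for each scale is enough.

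\subsection{Connection with matrix rigidity}

Valiant's rigidity function \cite{Valiant} is $\Rig(M,r)=\min\{s: M\in\LS(r,s)\}$. The \emph{border rigidity} $\underline{\Rig}(M,r)$ of Gesmundo, Hauenstein, Ikenmeyer and Landsberg \cite{GHIL} is defined in the same way with $\cLS$ in place of $\LS$. Lower bounds obtained from polynomial equations \cite{KLPS,GHIL,KV} apply to border rigidity, so one would like to know how far apart the two functions can be. The examples of \cite{KLPS,TTV} show that they differ. To compare them at two ranks $r$ and $R$, put
\[
\Gamma_{r,R}(s)=\sup\{\Rig(M,R):\ \underline{\Rig}(M,r)\le s\},
\]
where $M$ ranges over real matrices of all sizes.

\begin{theorem}[Rigidity versus border rigidity]\label{thm:gap}
Fix integers $R\ge r\ge1$ and let $k=\lfloor R/r\rfloor$. If $k=1$, then $\Gamma_{r,R}(s)=\infty$ for all $s\ge r$. If $k\ge2$, then
\[
\Gamma_{r,R}(s)=\Theta\big(s^{k/(k-1)}\big)\qquad\text{as } s\to\infty,
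\]
with constants depending only on $r$ and $R$.
\end{theorem}

Our algorithm also approximates rigidity. It finds $L$ of rank $\bigO(r\log 2n)$ with $\|M-L\|_0=\bigO(r)\cdot\underline{\Rig}(M,r)$; see Corollary \ref{cor:l0}. Since $\underline{\Rig}\le\Rig$, this lowers the approximation factor $\bigO(r^2\log(n/r))$ of \cite{BKW} to $\bigO(r)$.

Section \ref{sec:main} proves the results on the closure, including Theorem \ref{thm:gap}. Section \ref{sec:algorithm}, which is independent of it, gives the algorithm. Throughout, $[n]=\{1,\dots,n\}$ and $M_j$ is the $j$th column of $M$. We write $M_C$ for the submatrix with column set $C$, and $M_{Z,C}$ for the submatrix with row set $Z$ and column set $C$. For a vector $v$, $v_T$ is its restriction to $T$ and $\|v\|$ is its Euclidean norm.

\section{Main result on the closure}\label{sec:main}

\begin{lemma}\label{lem:closed}
The set $\LS^\kappa(r,s)$ is closed.
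\end{lemma}
\begin{proof}
Suppose $L_t+S_t\to X$, where each pair satisfies the constraints in \eqref{eq:stable}. The $L_t$ are bounded, so along a subsequence $L_t\to L$ and $S_t\to X-L$. All three constraints pass to the limit.
\end{proof}

Divergence occurs when a vector in the column space of the low-rank part is much larger on a few coordinates than on the rest. The next lemma removes this behaviour for all vectors of a subspace at once, by deleting one small set of rows. It is a consequence of the coherence-reducing reweighting of Cohen, Lee, Musco, Musco, Peng and Sidford \cite{CLMMPS}. We include a short variational proof.

\begin{lemma}[Deleting few rows]\label{lem:reweight}
Let $V\subseteq\R^m$ be a subspace of dimension at most $r$, and let $\alpha\in(0,1)$. There is $B\subseteq[m]$ with $|B|\le r/\alpha$ such that
\begin{equation}\label{eq:reweight}
\|v_{B^c}\|^2\le\frac{\|v_{T^c}\|^2}{1-\alpha|T|}
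\end{equation}
for all $v\in V$ and all $T\subseteq[m]$ with $\alpha|T|<1$.
\end{lemma}
\begin{proof}
We may assume $V\ne\{0\}$. Let the columns of $U$ be an orthonormal basis of $V$, and let $u_1^T,\dots,u_m^T$ be the rows of $U$. For $\lambda>0$ and $w\in(0,1]^m$ put
\[
G=\lambda I+\sum_iw_iu_iu_i^T,\qquad F(w)=\log\det G-\alpha\sum_i\log w_i .
\]
The first term of $F$ is bounded below, and the second tends to infinity if some $w_i\to0$. So $F$ has a minimiser $w$ in $(0,1]^m$. With $h_i=w_iu_i^TG^{-1}u_i$ we have $\partial F/\partial w_i=(h_i-\alpha)/w_i$. At the minimiser, therefore, $h_i\le\alpha$ for all $i$, with equality on $B_\lambda=\{i:w_i<1\}$. Since $\sum_ih_i=\tr(I-\lambda G^{-1})\le r$, we get $|B_\lambda|\le r/\alpha$.

Let $v=Ux$ and $Q=\sum_iw_iv_i^2$. By the Cauchy--Schwarz inequality,
\[
w_iv_i^2\le h_i\,x^TGx\le\alpha\,(Q+\lambda\|v\|^2).
\]
Using this for $i\in T$, and $w_i\le1$ for $i\notin T$, gives $Q\le\|v_{T^c}\|^2+\alpha|T|(Q+\lambda\|v\|^2)$. Hence
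\[
\|v_{B_\lambda^c}\|^2\le Q\le\frac{\|v_{T^c}\|^2+\lambda\|v\|^2}{1-\alpha|T|}.
\]
The set $B_\lambda$ does not depend on $v$ or $T$. It is equal to a fixed set $B$ along some sequence $\lambda\to0$, and this $B$ satisfies \eqref{eq:reweight}.
\end{proof}

We apply the lemma once for each scale of the number of outliers in a column.

\begin{theorem}\label{thm:closure}
Let $r,s\ge1$ and $k\ge2$ be integers, let $\eta\in(0,1)$, and put $\kappa=(1-\eta)^{-1/2}$. Then
\[
\cLS(r,s)\subseteq\LS^\kappa\Big(kr,\ s+\frac r\eta\,s^{k/(k-1)}\Big).
\]
\end{theorem}
\begin{proof}
By Lemma \ref{lem:closed} it suffices to consider $M=L^*+S^*$ with $\rank(L^*)\le r$ and $\|S^*\|_0\le s$. Let $V$ be the column space of $L^*$, let $T_j$ be the support of $S^*_j$, and put $d_j=|T_j|$ and $\beta=s^{1/(k-1)}$.

Place column $j$ in class $0$ if $d_j=0$. Otherwise $1\le d_j\le\beta^{k-1}$, and we place it in one class $\ell\in\{1,\dots,k-1\}$ with $\beta^{\ell-1}\le d_j\le\beta^\ell$. Let $B_0=\emptyset$. For $\ell\ge1$ let $B_\ell$ be given by Lemma \ref{lem:reweight} with $\alpha=\eta\beta^{-\ell}$. For $j$ in class $\ell$, obtain $L_j$ from $L^*_j$ by setting the entries in $B_\ell$ to zero. Put $S=M-L$.

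The columns of $L$ in one class lie in a coordinate projection of $V$, so $\rank(L)\le kr$. In class $0$ we have $L_j=M_j$ and $S_j=0$. In class $\ell\ge1$ the vector $S_j$ is supported on $T_j\cup B_\ell$, so
\[
\|S_j\|_0\le d_j+\frac{r\beta^\ell}{\eta}\le\Big(1+\frac{r\beta}{\eta}\Big)d_j .
\]
Moreover $\alpha d_j\le\eta$, and $L^*_j$ agrees with $M_j$ outside $T_j$. Thus \eqref{eq:reweight} gives $\|L_j\|^2\le\|M_j\|^2/(1-\eta)$. Summing both estimates over $j$ completes the proof.
\end{proof}

\subsection{Growth of the rank}\label{sec:staircase}

We now extend the example of the introduction. For integers $r,k\ge1$ and $\beta\ge2$, let $M^{(r,k,\beta)}$ be the block diagonal matrix formed from $r$ copies of each of the blocks
\[
\ones_{\beta^i,\,\beta^{k-i}},\qquad i=0,\dots,k.
\]
We call $i$ the level of the block. The matrix is square, of size $n=r(1+\beta+\dots+\beta^k)\le2r\beta^k$.

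\begin{lemma}\label{lem:staircase}
The matrix $M=M^{(r,k,\beta)}$ satisfies
\begin{equation}\label{eq:stair_upper}
\underline{\Rig}(M,r)\le r\sum_{h=1}^k(k+1-h)\beta^{k-h}\le2rk\beta^{k-1},
\end{equation}
and, for every $R\ge0$,
\begin{equation}\label{eq:stair_lower}
\Rig(M,R)\ge\big((k+1)r-R\big)\beta^k .
\end{equation}
\end{lemma}
\begin{proof}
For $r=1$, the matrix whose $(i,j)$ block is $t^{i-j}\ones_{\beta^i,\beta^{k-j}}$ has rank one. After its blocks with $i<j$ are set to zero, it converges to $M$ as $t\to0$. There are $k+1-h$ blocks with $j-i=h$, each with $\beta^{k-h}$ entries. Taking the direct sum of $r$ copies proves \eqref{eq:stair_upper}.

Suppose now that $\rank(M-S)\le R$. Number the $(k+1)r$ diagonal blocks so that their levels $i_1\le i_2\le\cdots$ are nondecreasing. From block $a$ choose a row $x_a$ and a column $y_a$, all uniformly and independently. For $a\ge b$ the position $(x_a,y_b)$ is uniform on a rectangle of $\beta^{i_a+k-i_b}\ge\beta^k$ positions, and different pairs $(a,b)$ give disjoint rectangles. So for some choice there are at most $\|S\|_0/\beta^k$ pairs $a\ge b$ with $S_{x_ay_b}\ne0$.

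The chosen submatrix of $M$ is the identity. The chosen submatrix of $M-S$ therefore differs in at most $\|S\|_0/\beta^k$ entries from an upper triangular matrix with unit diagonal. Hence $R\ge(k+1)r-\|S\|_0/\beta^k$, which is \eqref{eq:stair_lower}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gap}]
Since $R<(k+1)r$, Lemma \ref{lem:staircase} gives $\Rig(M^{(r,k,\beta)},R)\ge\beta^k$. For $k=1$ the first bound in \eqref{eq:stair_upper} equals $r$ for every $\beta$, so $\Gamma_{r,R}(s)=\infty$ for $s\ge r$. For $k\ge2$ and large $s$, the choice $\beta=\lfloor(s/(2rk))^{1/(k-1)}\rfloor$ gives the lower bound. The upper bound is Theorem \ref{thm:closure}, because $kr\le R$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:limits_intro}(i)]
Take $\beta=\lceil4\Lambda\rceil$, any $k\ge1$, and $s=2rk\beta^{k-1}$. Let $n$ be the size of $M^{(r,k,\beta)}$. If $\cLS_n(r,s)\subseteq\LS_n(R,\Lambda s)$, then Lemma \ref{lem:staircase} gives
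\[
\big((k+1)r-R\big)\beta^k\le\Lambda s\le\tfrac12rk\beta^k,
\]
so $R\ge rk/2$. Both $n$ and $s$ are at most $r\beta^{2k}$, hence $k\ge\log(\max\{n,s\}/r)/(2\log\beta)$.
\end{proof}

\subsection{Growth of the sparsity}\label{sec:hadamard}

Let $H_n$ be the $n\times n$ Walsh--Hadamard matrix. Its entries are $\pm1$ and its singular values all equal $\sqrt n$. Alman and Williams \cite{AW} proved that for every $\delta>0$ there is $\delta'>0$ such that
\begin{equation}\label{eq:aw}
H_n\in\LS_n\big(n^{1-\delta'},\,n^{1+\delta}\big)
\end{equation}
for all sufficiently large powers of two $n$. We combine this with the classical spectral bound for decompositions with bounded constituents \cite{Lokam,KR}.

\begin{proof}[Proof of Theorem \ref{thm:limits_intro}(ii)]
We may take $\delta'<1/2$ in \eqref{eq:aw}. The assumed inclusion gives $H_n=L+S$ with $\rank(L)\le R$, $\|S\|_0\le s'$ and $\|L\|_F\le\kappa n$. Then $\|S\|_F\le(\kappa+1)n$, and
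\[
n^2=\langle H_n,L\rangle+\langle H_n,S\rangle\le\sqrt{nR}\,\kappa n+\sqrt{s'}\,(\kappa+1)n .
\]
One of the two terms on the right is at least $n^2/2$. So $R\ge n/(4\kappa^2)$ or $s'\ge n^2/(4(\kappa+1)^2)$. Finally, $n\ge rn^{\delta'}$ and $n^2\ge n^{1-\delta}s\ge r^{1-\delta}s$.
\end{proof}

\section{An algorithm with bounded constituents}\label{sec:algorithm}

The proof of Theorem \ref{thm:closure} starts from a decomposition of $M$, which an algorithm does not have. We instead fit the columns of $M$ by a random set of its own columns, using least squares on a random set of rows. We keep the better half of the fits and repeat. The halving scheme comes from \cite{CGKLPW,BKW,SWZ}, and row sampling for $\ell_0$ regression goes back to Berman and Karpinski \cite{BeK}. Exchanging a sampled row with an unsampled one is also the basis of \cite{CLMMPS}.

The improvement comes from making this exchange in both directions. We do not ask the sampled submatrix to be free of outliers. Each outlier in it, however large, raises its rank by at most one. A small fraction of the sampled columns may therefore be corrupted, and rows can be sampled at a rate that does not decrease with $r$. Each of the two exchanges loses only a factor $1+\bigO(\epsilon)$ in the error.

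\subsection{The halving procedure}

Fix $\eta\in(0,1/100]$, $\tau>0$ and $\mu\ge0$, and put
\[
q=\frac r{\eta^3},\qquad K=\frac{4r}{\eta^7}.
\]
We measure a residual vector $v\in\R^m$ and a residual matrix $W$ by
\begin{equation}\label{eq:loss}
\varphi(v)=\sum_{i=1}^m\min\{v_i^2,\tau^2\}+\mu\|v\|^2,\qquad \Phi(W)=\sum_j\varphi(W_j).
\end{equation}
Entries larger than $\tau$ will form the sparse part. The term involving $\mu$ will keep the constituents bounded.

A \emph{trial} is specified by a set $A\subseteq[n]$ of size $a>2q$ and a number $D\ge0$. Put
\[
\pi=\frac qa,\qquad p=\frac{\eta^3a}{\eta^3a+D}.
\]
\begin{enumerate}
\item Draw $C\subseteq A$ by including each element with probability $\pi$, and $Z\subseteq[m]$ by including each element with probability $p$, all independently. Discard the trial if $|C|>2q$.
\item For $j\in A\setminus C$, let $x$ be the least norm solution of
\begin{equation}\label{eq:ls}
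\Psi_j=\min_{x\in\R^C}\ \|(M_j-M_Cx)_Z\|^2+p\mu\|M_j-M_Cx\|^2 .
\end{equation}
The fit of column $j$ is $M_Cx$ and its residual is $v^{(j)}=M_j-M_Cx$. For $j\in C$ the fit is $M_j$ and $v^{(j)}=0$.
\item Select the $\lfloor a/2\rfloor$ columns of $A$ with the smallest values $\varphi(v^{(j)})$. The sum of these values is the \emph{score} of the trial.
\end{enumerate}

The \emph{halving procedure} starts with $A=[n]$ and performs the following round while $|A|>2q$. For each $D\in\{0,1,2,4,\dots,2^{\lceil\log_2(mn)\rceil}\}$ it runs $\lceil2\eta^{-1}\ln(100n)\rceil$ independent trials, and it fails if all trials are discarded. Otherwise it takes a trial of least score, sets $L_j$ equal to the fit for each selected column $j$, and removes these columns from $A$. Once $|A|\le2q$, it sets $L_j=M_j$ for the remaining $j\in A$.

There are at most $\lceil\log_2n\rceil$ rounds, and the fits kept in one round lie in the span of at most $2q$ columns. Hence
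\begin{equation}\label{eq:rank}
\rank(L)\le2q\,(1+\lceil\log_2n\rceil).
\end{equation}

\subsection{Analysis of one trial}

Fix any decomposition
\begin{equation}\label{eq:decomp}
M=L^*+S^*+N,\qquad\rank(L^*)\le r,
\end{equation}
which is used only in the analysis. Put $d_j=\|S^*_j\|_0$, and define the cost of column $j$ by
\[
c_j=\|N_j\|^2+\mu\|M_j\|^2+K\tau^2d_j .
\]
Fix also a set $J\subseteq A$, and write $d(J)=\sum_{j\in J}d_j$. Expectations are over the unconditioned sets $C$ and $Z$. We regard $\Psi_j$ and $v^{(j)}$ as defined even when the trial is discarded.

For $X\subseteq J$, let $P^X$ be the orthogonal projector of $\R^X$ onto the row space of $(L^*+S^*)_{Z,X}$. Call a column $j\in J\setminus C$ \emph{good} if
\begin{equation}\label{eq:good}
P^X_{jj}\le\eta\qquad\text{for } X=(C\cap J)\cup\{j\},
\end{equation}
and let $g_j\in\{0,1\}$ be the indicator of this event. Columns in $J\cap C$ are also called good. The other columns of $J$ are \emph{bad}.

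We use the following identity for columns and then for rows. If $Y$ contains each element of a finite set independently with probability $\theta\in(0,1]$, then for any function $f$,
\begin{equation}\label{eq:exchange}
\E\sum_{i\notin Y}f(i,Y)=\frac{1-\theta}{\theta}\ \E\sum_{i\in Y}f(i,Y\setminus\{i\}).
\end{equation}
Indeed, $Y\setminus\{i\}$ is independent of the event $i\in Y$, so both sides equal $(1-\theta)\sum_i\E f(i,Y\setminus\{i\})$.

\begin{lemma}[Exchanging columns]\label{lem:columns}
The expected number of bad columns is at most $r/(\eta\pi)+p\,d(J)/\eta$. Moreover,
\begin{equation}\label{eq:columns}
\E\sum_{j\in J\setminus C}g_j\Psi_j\le\frac p{(1-\eta)^2}\sum_{j\in J}\big(\|N_j\|^2+\mu\|M_j\|^2\big).
\end{equation}
\end{lemma}
\begin{proof}
Let $Y=C\cap J$. We have
\[
\tr P^Y=\rank\big((L^*+S^*)_{Z,Y}\big)\le r+\|S^*_{Z,Y}\|_0,
\]
and the right-hand side has expectation $r+p\pi\,d(J)$. At most $\tr P^Y/\eta$ indices $j\in Y$ satisfy $P^Y_{jj}>\eta$. By \eqref{eq:exchange}, applied to $Y\subseteq J$ for each fixed $Z$, the expected number of bad columns is at most $\E\tr P^Y/(\eta\pi)$. This proves the first claim.

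For the second, fix $Z$ and define for $X\subseteq J$
\[
W^X=\begin{pmatrix}N_{Z,X}\\ \sqrt{p\mu}\,M_X\end{pmatrix}(I-P^X).
\]
Let $j\in J\setminus C$ be good and let $X=Y\cup\{j\}$. With $e_j$ the $j$th unit vector, put $w=(I-P^X)e_j/(1-P^X_{jj})$. Then $w_j=1$, so $M_Xw$ has the form $M_j-M_Cx$. Also $(L^*+S^*)_{Z,X}\,w=0$, so $(M_Xw)_Z=N_{Z,X}w$. Substituting this $x$ in \eqref{eq:ls} gives
\[
\Psi_j\le(1-\eta)^{-2}\,\|W^{Y\cup\{j\}}e_j\|^2 .
\]
By \eqref{eq:exchange}, and since an orthogonal projector does not increase the Frobenius norm,
\[
\E_C\sum_{j\in J\setminus Y}\|W^{Y\cup\{j\}}e_j\|^2
=\frac{1-\pi}{\pi}\,\E_C\|W^Y\|_F^2
\le\sum_{j\in J}\big(\|(N_j)_Z\|^2+p\mu\|M_j\|^2\big).
\]
Averaging over $Z$ gives \eqref{eq:columns}.
\end{proof}

Lemma \ref{lem:columns} controls the error on the sampled rows. The next lemma transfers this control to the other rows, apart from a few entries that are paid for as outliers.

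\begin{lemma}[Exchanging rows]\label{lem:rows}
For each fixed $C$ and each $j\in J\setminus C$,
\[
\E_Z\big[g_j\varphi(v^{(j)})\big]\le\frac{\E_Z[g_j\Psi_j]}{p(1-\eta)^2}+\tau^2\,\frac{1-p}p\Big(\frac{|C|}\eta+|C|+1\Big).
\]
\end{lemma}
\begin{proof}
Write $v(Z)$ and $g(Z)$ for $v^{(j)}$ and $g_j$ as functions of the row set. Problem \eqref{eq:ls} minimises $\|b-Fx\|^2$, where
\[
F=\begin{pmatrix}M_{Z,C}\\ \sqrt{p\mu}\,M_C\end{pmatrix},\qquad b=\begin{pmatrix}(M_j)_Z\\ \sqrt{p\mu}\,M_j\end{pmatrix}.
\]
We index the rows of the upper block by $Z$. Let $H$ be the orthogonal projector onto the column space of $F$, and put $h_i=H_{ii}$ for $i\in Z$. Then $\sum_{i\in Z}h_i\le|C|$, and the classical leave-one-out identity states that
\begin{equation}\label{eq:loo}
v(Z)_i=(1-h_i)\,v(Z\setminus\{i\})_i\qquad\text{for } i\in Z.
\end{equation}
To verify it, let $x'$ be the solution for $Z\setminus\{i\}$ and put $b'=b-v(Z\setminus\{i\})_i\,e_i$. The $i$th entry of $b'-Fx'$ is zero, and $x'$ minimises the sum of squares of the other entries. So $x'$ minimises $\|b'-Fx\|^2$, and the $i$th entry of $(I-H)b'$ is zero. The $i$th entry of $(I-H)b$ is $v(Z)_i$, which gives \eqref{eq:loo}.

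Call $i\in Z$ exceptional if $h_i>\eta$ or $g(Z\setminus\{i\})\ne g(Z)$. At most $|C|/\eta$ rows are of the first kind. Deleting a row of the second kind changes the row space of $(L^*+S^*)_{Z,X}$, with $X$ as in \eqref{eq:good}. Such rows are linearly independent, so there are at most $|X|\le|C|+1$ of them.

Now apply \eqref{eq:exchange} to $Z$. Bound the term of each exceptional row by $\tau^2$, and use \eqref{eq:loo} for the others:
\begin{align*}
\E_Z\Big[g(Z)\sum_{i\notin Z}\min\{v(Z)_i^2,\tau^2\}\Big]
&=\frac{1-p}p\,\E_Z\sum_{i\in Z}g(Z\setminus\{i\})\min\{v(Z\setminus\{i\})_i^2,\tau^2\}\\
&\le\frac{1-p}p\left(\frac{\E_Z\big[g(Z)\|v(Z)_Z\|^2\big]}{(1-\eta)^2}+\tau^2\Big(\frac{|C|}\eta+|C|+1\Big)\right).
\end{align*}
The remaining part of $\varphi(v)$ is at most $\|v_Z\|^2+\mu\|v\|^2$. The lemma follows, because
\[
\frac{1-p}p\|v_Z\|^2+\|v_Z\|^2+\mu\|v\|^2=\frac{\Psi_j}p .\qedhere
\]
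\end{proof}

\begin{lemma}[One trial]\label{lem:trial}
Suppose $|J|=\lfloor a/2\rfloor+\lfloor8\eta a\rfloor$ and $d(J)\le D\le2d(J)$. With probability at least $\eta/2$, the trial is not discarded and its score is at most $(1-\eta)^{-5}\sum_{j\in J}c_j$.
\end{lemma}
\begin{proof}
We have $r/(\eta\pi)=\eta^2a$ and $p\,d(J)\le\eta^3a$. By Lemma \ref{lem:columns} the expected number of bad columns is at most $2\eta^2a$. By Markov's inequality it exceeds $8\eta a$ with probability at most $\eta/4$. Also $|C|$ has mean $q$ and variance at most $q$, so $|C|>2q$ with probability at most $1/q\le\eta/4$.

Next,
\[
\frac{1-p}p=\frac D{\eta^3a}\le\frac{2d(J)}{\eta^3a},\qquad
\E\Big(\frac{|C|}\eta+|C|+1\Big)\le\frac{2q}\eta=\frac{2r}{\eta^4}.
\]
Sum Lemma \ref{lem:rows} over the at most $a$ columns of $J\setminus C$, average over $C$, and use \eqref{eq:columns}. Since columns in $C$ have zero residual, we obtain
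\[
\E\sum_{j\text{ good}}\varphi(v^{(j)})
\le\frac1{(1-\eta)^4}\sum_{j\in J}\big(\|N_j\|^2+\mu\|M_j\|^2\big)+K\tau^2d(J)
\le\frac1{(1-\eta)^4}\sum_{j\in J}c_j .
\]
By Markov's inequality, the sum over good columns exceeds $(1-\eta)^{-5}\sum_{j\in J}c_j$ with probability at most $1-\eta$.

With probability at least $\eta/2$ none of these three events occurs. There are then at least $\lfloor a/2\rfloor$ good columns, so the score is at most the sum over the good columns.
\end{proof}

\subsection{Summing over the rounds}

The procedure does not know which columns are good, so a column may be charged in Lemma \ref{lem:trial} during several rounds. Charging ranks in the sorted list of costs, in place of columns, shows that this overlap is small.

\begin{theorem}\label{thm:halving}
For each fixed decomposition \eqref{eq:decomp}, with probability at least $0.99$ the halving procedure returns $L$ satisfying \eqref{eq:rank} and
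\[
\Phi(M-L)\le(1+\eta)^{134}\Big(\|N\|_F^2+\mu\|M\|_F^2+K\tau^2\|S^*\|_0\Big).
\]
\end{theorem}
\begin{proof}
Condition on the set $A$ at the start of a round, and put $a=|A|$, $a'=\lceil a/2\rceil$ and $b=\lfloor8\eta a\rfloor$. Let $J$ consist of the $a-a'+b$ columns of $A$ of least cost. One of the values of $D$ that are tried lies in $[d(J),2d(J)]$. By Lemma \ref{lem:trial}, the round produces a score of at most $(1-\eta)^{-5}\sum_{j\in J}c_j$, except with probability at most $1/(100n)$. There are at most $n$ rounds, so with probability at least $0.99$ this holds in all of them.

Let $c_{(1)}\ge\dots\ge c_{(n)}$ be the costs of all $n$ columns in decreasing order. The $i$th largest cost within $A$ is at most $c_{(i)}$. Therefore
\begin{equation}\label{eq:charge}
\sum_{j\in J}c_j\le\sum_{i=a'+1}^{a}c_{(i)}+\sum_{i=a'-b+1}^{a'}c_{(i)} .
\end{equation}
The next round starts with $a'$ columns, so the index ranges of the first sum are disjoint for different rounds.

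For the second sum, let $I_a$ be the set of integers in $(a/4,3a/8]$. Since $a>2q\ge16$, we have $|I_a|\ge a/16$. Since $b\le a/8$, every index in the second sum exceeds $3a/8$. Each of its $b$ terms is thus at most the average of $c_{(i)}$ over $I_a$, and the sum is at most
\[
8\eta a\cdot\frac{16}a\sum_{i\in I_a}c_{(i)}=128\,\eta\sum_{i\in I_a}c_{(i)} .
\]
The sets $I_a$ of different rounds are disjoint, because $a'\le2a/3$.

The columns left at the end have zero residual, so $\Phi(M-L)$ is the sum of the scores of the rounds. Adding \eqref{eq:charge} over the rounds gives
\[
\Phi(M-L)\le(1-\eta)^{-5}(1+128\eta)\sum_{j=1}^nc_j .
\]
For $\eta\le1/100$ we have $(1-\eta)^{-5}\le(1+\eta)^6$, and $1+128\eta\le(1+\eta)^{128}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:alg_intro}]
Assume $M\ne0$ and put $\eta=\epsilon/100$. Consider the values $\rho=(1+\eta)^i\gamma\|M\|_F$ for $i=1,2,\dots$, up to the first that exceeds $\|M\|_F$. For each of them, run the halving procedure with
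\[
\tau^2=\frac{\eta\rho^2}{Ks},\qquad\mu=\frac{\eta\rho^2}{\|M\|_F^2}.
\]
Accept the run if $\Phi(M-L)\le(1+\eta)^{136}\rho^2$. Return the matrix $L$ from the accepted run with the smallest $\rho$. Let $S$ consist of the entries of $M-L$ whose absolute value exceeds the $\tau$ of that run.

Put $\omega=\max\{\OPT,\gamma\|M\|_F\}$, so that $\omega\le\|M\|_F$. One of the values tried satisfies $\omega<\rho\le(1+\eta)\omega$. As $\rho>\OPT$, there is a decomposition \eqref{eq:decomp} with $\|S^*\|_0\le s$ and $\|N\|_F\le\rho$, whether or not the infimum \eqref{eq:rpca} is attained. For this decomposition,
\[
\|N\|_F^2+\mu\|M\|_F^2+K\tau^2\|S^*\|_0\le(1+2\eta)\rho^2\le(1+\eta)^2\rho^2 .
\]
By Theorem \ref{thm:halving} that run is accepted with probability at least $0.99$. In this event the returned run also has $\rho\le(1+\eta)\omega$.

For the returned run, \eqref{eq:loss} and the acceptance test give
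\[
\|M-L-S\|_F^2+\tau^2\|S\|_0+\mu\|M-L\|_F^2=\Phi(M-L)\le(1+\eta)^{136}\rho^2\le4\rho^2 .
\]
We bound the three terms separately. The first gives
\[
\|M-L-S\|_F\le(1+\eta)^{69}\omega\le e^{0.69\epsilon}\omega\le2^\epsilon\omega\le(1+\epsilon)\omega .
\]
The second gives $\|S\|_0\le4Ks/\eta=16rs/\eta^8$. The third gives
\[
\|S\|_F\le\|M-L\|_F\le2\eta^{-1/2}\|M\|_F=20\,\epsilon^{-1/2}\|M\|_F,
\]
and hence $\|L\|_F\le21\epsilon^{-1/2}\|M\|_F$. The rank bound is \eqref{eq:rank}.

The least squares problems in one trial share a matrix with at most $2m$ rows and at most $2q<a$ columns. They can all be solved by Gaussian elimination in $\bigO(maq)$ operations. The values of $a$ in successive rounds sum to $\bigO(n)$. Each round has $\bigO(\eta^{-1}\log^2(2mn))$ trials, and there are $\bigO(\eta^{-1}\log(2/\gamma))$ values of $\rho$. Multiplying these bounds gives the stated operation count.
\end{proof}

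\begin{corollary}\label{cor:l0}
There is a randomised algorithm which, given $M\in\R^{m\times n}$ and $r\ge1$, uses $\bigO(mnr\log^2(2mn))$ operations and with probability at least $0.99$ returns $L$ with
\[
\rank(L)=\bigO(r\log2n),\qquad\|M-L\|_0=\bigO(r)\cdot\underline{\Rig}(M,r).
\]
\end{corollary}
\begin{proof}
Run the halving procedure with $\eta=1/100$ and $\mu=0$, using $\|v\|_0$ in place of $\varphi(v)$. Only finitely many residual vectors can occur. Choose $\tau>0$ smaller than the absolute value of every nonzero entry of each of them. Then $\varphi(v)=\tau^2\|v\|_0$ for all of these vectors, so Theorem \ref{thm:halving} applies with this $\tau$.

Let $s=\underline{\Rig}(M,r)$. There is a decomposition \eqref{eq:decomp} with $\|S^*\|_0\le s$ and $\|N\|_F^2\le\tau^2s$. For $s\ge1$ this follows from the definition of border rigidity, and for $s=0$ we have $\rank(M)\le r$. Hence $\|M-L\|_0\le4(K+1)s$.
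\end{proof}

\section{Conclusion}

The ill-posedness found in \cite{TTV} can be removed without restricting the data. After the rank is multiplied by a logarithm and the sparsity by $4r$, there is a closed model with bounded constituents that fits every matrix at least as well as the original one. With increases of the same kind, a fit within a factor $1+\epsilon$ of the infimum, down to any tolerance, can be computed by repeated least squares. For fixed ranks, the worst gap between rigidity and border rigidity is given by an exponent that depends only on $\lfloor R/r\rfloor$.

These results have limits. They approximate the data, and they do not identify a planted low-rank matrix, which is impossible without further assumptions. The constants and the powers of $\epsilon$ in Theorem \ref{thm:alg_intro} are large, and we have not tested the algorithm numerically. Our upper bounds say nothing once $rs$ is of order $mn$, which includes the range of parameters in Valiant's approach to circuit lower bounds. Finally, Theorem \ref{thm:limits_intro}(ii) relies on the constituents being bounded. Without that requirement, we do not know whether increasing both $r$ and $s$ by factors polylogarithmic in $n$ always gives a set containing $\cLS_n(r,s)$.

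\end{document}
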